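# The Toll for Positivity: Minimax Portfolio Regret of Spot Precision Matrices With Moving Loadings and Noisy High Frequency Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

High frequency principal component analysis gives positive definite estimators of a large spot precision matrix that are consistent in spectral norm. We determine how far this guarantee can be strengthened to cover the portfolios computed from the estimate. There are $d\ge n^{1/6}$ assets, observed with independent sub-Gaussian noise at deterministic, asynchronous times with gaps of order $1/n$. Prices have a known, fixed number of pervasive factors and a boundedly sparse idiosyncratic covariance. The loadings and this covariance are Itô processes with bounded coefficients. One estimate must serve every fixed return forecast of unit length, and the loss is mean-variance regret truncated at one. For positive semidefinite estimators of norm at most $\Lambda$, where $\Lambda$ exceeds a constant and may be infinite, the minimax regret is of exact order

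$$\min\Big\{1,\ \frac{d}{\Lambda^{2/3}n^{1/3}}+\frac{d^{1/2}}{n^{1/4}}\log^{3/2}\frac{3d}{n^{1/6}}\Big\}.$$

Without positivity, the first term in the sum and the logarithm both disappear. In this model, positivity, spectral consistency, and vanishing regret are compatible if and only if $d=o(n^{1/3})$. Giving up spectral consistency moves the threshold to $n^{1/2}/\log^3n$. Giving up positivity instead moves it to $n^{1/2}$.

**KEYWORDS:** Factor model; Market microstructure noise; Minimax lower bound; Portfolio choice; Positive definiteness; Spot precision matrix

## 1. Introduction

A vendor of risk models sends the same precision matrix to all of its clients. Each client multiplies it by a private forecast of returns and trades on the result. The clients ask three things of the matrix: it should be positive semidefinite, it should be close to the truth, and their portfolios should be nearly optimal. We show that in a high frequency factor model there is a range of dimensions where the vendor can meet any two of these demands, but not all three.

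Our starting point is the realized principal orthogonal complement thresholding estimator (realized POET) of Chen, Mykland, and Zhang (2020), hereafter CMZ. It allows for noise, asynchronous trading, and moving loadings, and it meets the first two demands. Take $d$ assets with about $n$ observations each, bounded sparsity, and a window of length $n^{-1/4}$. Their Theorem 5 then gives a squared spectral error of $O_p(n^{-1/4}\log d+d^{-1})$ for the spot precision matrix.

To convert this into a bound on portfolio regret, one multiplies by the largest eigenvalue of the covariance matrix, which is of order $d$. The product does not tend to zero. One might hope to repair this with a sharper analysis or a better estimator. Table 1 shows exactly how far such a repair can go.

**Table 1.** Dimensions for which the worst-case regret can vanish, under Assumptions 1 and 2 and with $d\ge n^{1/6}$.

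| Further requirement on the estimator | Necessary and sufficient condition |
|---|---|
| Positive semidefinite and spectrally consistent | $d=o(n^{1/3})$ |
| Positive semidefinite | $d=o(n^{1/2}/\log^3 n)$ |
| Symmetric and spectrally consistent | $d=o(n^{1/2})$ |

Between the first two thresholds, a positive semidefinite estimator can succeed only by sometimes reporting large eigenvalues that the true precision matrix does not have. We find how large these must be, and we construct an estimator that uses them.

### 1.1. Large Spot Matrices (in Statistics and Econometrics)

Realized POET combines the high frequency principal component analysis of Aït-Sahalia and Xiu (2019) with the thresholding method of Fan, Liao, and Mincheva (2013). Li, Linton, and Zhang (2024) obtain further convergence rates for factor-based spot matrices under noise and asynchronicity. Lower bounds under noise go back to Gloter and Jacod (2001). They include those of Munk and Schmidt-Hieber (2010) for spot volatility and of Tao, Wang, and Zhou (2013) for large sparse integrated matrices.

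The matrix results in this literature measure error in a norm. Positivity is then free, since passing to the nearest positive semidefinite matrix at most doubles the error. That argument is unavailable here, because the loss depends on a forecast that the statistician does not see.

### 1.2. Estimation Error in Portfolios (in Finance)

Fan, Li, and Yu (2012) and Cai et al. (2020) study portfolios built from high frequency data, using exposure constraints and sparse precision matrices, respectively. Ding, Li, and Zheng (2021) establish risk consistency for minimum variance portfolios in statistical factor models.

The closest work concerns the dispersion bias of Goldberg, Papanicolaou, and Shkolnik (2022): noise in estimated loadings leaves an optimized portfolio systematically exposed to the factor. They correct this bias for one factor, and Gurdogan and Shkolnik (2024) do so for several. These corrections are positive definite, but they assume constant loadings and depend on the linear term of the investor's objective. Anderson, Kim, and Ryu (2026) reduce the bias in a dynamic model by using a longer history.

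### 1.3. Positivity With Moving Loadings

We ask for one matrix that works for every fixed linear term. A long window then leaves the hedge stale, and a short window produces dispersion bias. Our main contribution is to show that no positive semidefinite estimator of bounded norm escapes this conflict, and to find the sharp rate as the norm bound is relaxed. To our knowledge, both the dependence on the norm bound and the remaining factor $\log^{3/2}$ are new. The unconstrained rate serves as a benchmark.

Several tools are borrowed. The pilot estimator uses pre-averaging (Jacod et al. 2009), a two-scale correction (Zhang, Mykland, and Aït-Sahalia 2005), and POET. Removing a quadratic bias by multiplying estimates from separate samples is familiar from Yata and Aoshima (2010) and Koltchinskii, Löffler, and Nickl (2020).

### 1.4. Organization and Notation

Section 2 gives the model and the loss. Section 3 constructs the estimators, Section 4 gives the lower bounds, and Section 5 combines the two. The longer proofs are in Appendices A–D.

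We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_{\max}$ for the spectral, Frobenius, and entrywise norms. The identity matrix is $\mathbb I$ and the vector of ones is $\mathbf 1$. Constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the numbers $q$ and $K$ introduced below. All results hold for $n\ge n_0(q,K)$. Throughout,

$$N=n^{1/2},\qquad r_0=(d/N)^{1/2},\qquad \Lambda_*=(dr_0)^{1/2}=(d/n^{1/6})^{3/4}.$$

## 2. Basic Setup

### 2.1. The Model

Fix a known integer $q\ge1$ and a known constant $K\ge 8q$. On a filtered space with time interval $[0,1]$, the efficient log prices satisfy

$$dX_t=\mu_t\,dt+B_t\,dF_t+dZ_t .$$

Here $F$ is a standard $q$-dimensional Brownian motion. The process $Z$ is a continuous $d$-dimensional martingale with $d\langle Z,Z\rangle_t=s_t\,dt$ and $\langle F,Z\rangle=0$.

**Assumption 1 (Prices).** For all $t$,

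$$\|\mu_t\|_{\max}\le K,\quad \|B_t\|_{\max}\le K,\quad B_t^\top B_t\succeq (d/K)\mathbb I,\quad K^{-1}\mathbb I\preceq s_t\preceq K\mathbb I,$$

and each row of $s_t$ has at most $K$ nonzero entries. Each entry of $B_t$ and $s_t$ is a continuous Itô process whose drift and quadratic variation density are bounded by $K$.

**Assumption 2 (Observations).** Asset $i$ is observed as $Y^{(i)}_l=X^{(i)}_{t_{i,l}}+\epsilon_{i,l}$ at deterministic times $0=t_{i,0}<t_{i,1}<\cdots\le1$. The gaps lie in $[1/(Kn),K/n]$, and the last time is at least $1-K/n$. The variables $\epsilon_{i,l}$ are centered, mutually independent, and independent of the filtration, with $E\exp(\epsilon_{i,l}^2/K)\le2$.

Fix any such sampling times, and let $\mathcal P$ be the class of models satisfying both assumptions. Leverage effects are unrestricted. We write $B=B_1$, $s=s_1$, and

$$c=BB^\top+s,\qquad \Omega=c^{-1}.$$

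Note that $0\prec\Omega\preceq K\mathbb I$.

### 2.2. Portfolio Regret

An investor with forecast $a\in\mathbb R^d$ maximizes $2a^\top w-w^\top cw$ over portfolios $w$. The optimum is $\Omega a$. Using $Aa$ instead lowers the objective by

$$L(A,a)=\big|c^{1/2}(A-\Omega)a\big|^2 .$$

We measure an estimator $\hat\Omega$, which does not depend on $a$, by its regret

$$\mathcal R(\hat\Omega)=\sup_{P\in\mathcal P}\ \sup_{|a|=1}E_P\big[L(\hat\Omega,a)\wedge1\big].$$

The supremum over $a$ is outside the expectation, so forecasts are not chosen in response to the estimation error. The truncation prevents lower bounds from being driven by rare, very large losses.

Let $\mathcal R_{\rm sym}$ be the infimum of $\mathcal R$ over symmetric estimators. Let $\mathcal R_+(\Lambda)$ be the infimum over estimators with $\hat\Omega\succeq0$ and $\|\hat\Omega\|\le\Lambda$. We call $\hat\Omega$ *spectrally consistent* if $\sup_{\mathcal P}E[\|\hat\Omega-\Omega\|^2\wedge1]\to0$.

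## 3. Estimators of the Spot Precision Matrix

In this section $n^{1/6}\le d\le n^{1/2}$, so that $d^{-1}\le N^{-1/3}\le r_0\le1$.

### 3.1. A Pilot Estimator

Blocks are counted backward from time one: block $k$ is $[1-k/N,\,1-(k-1)/N)$. For $0\le u\le1$, set

$$\psi(u)=\sqrt{12}\,{\rm dist}(u,\{0,1\}),\qquad \tilde\psi(u)=\sqrt{12}\,{\rm dist}(u,\{0,\tfrac12,1\}).$$

Then $\int\psi^2=1$, $\int\tilde\psi^2=1/4$, and $|\psi'|=|\tilde\psi'|$ almost everywhere. Let $\psi_k(t)=N^{1/2}\psi(N(t-1)+k)$ on block $k$, and zero elsewhere. The pre-averaged return $\bar Y_k\in\mathbb R^d$ has coordinates

$$\bar Y_k^{(i)}=\sum_l\psi_k(t_{i,l})\big(Y^{(i)}_l-Y^{(i)}_{l-1}\big),$$

where the sum is over those $l$ for which both $t_{i,l-1}$ and $t_{i,l}$ lie in block $k$. Define $\tilde Y_k$ in the same way from $\tilde\psi$. With $\bar\kappa=\lceil N^{1/2}\rceil$, put

$$\hat c=\frac{4}{3\bar\kappa}\sum_{4\bar\kappa<k\le5\bar\kappa}\big(\bar Y_k\bar Y_k^\top-\tilde Y_k\tilde Y_k^\top\big).$$

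Let the columns of $d^{1/2}V$ be orthonormal eigenvectors for the $q$ largest eigenvalues of $\hat c$. Let $\hat c_q$ be the corresponding part of the spectral decomposition. Obtain $\hat s$ from $\hat c-\hat c_q$ by setting to zero the entries of modulus at most $C_0N^{-1/6}$, for a sufficiently large constant $C_0$. The pilot is $\Pi=(\hat c_q+\hat s)^{-1}$ if $\hat c_q+\hat s\succeq\mathbb I/(2K)$, and $\Pi=0$ otherwise.

**Lemma 1 (Accuracy of the pilot).** Under Assumptions 1 and 2, with probability at least $1-Cr_0$,

$$\|\Pi-\Omega\|\le Cr_0^{1/2}\quad\text{and}\quad V^\top BB^\top V\succeq\mathbb I/(2K).$$

*Proof.* See Appendix A. □

### 3.2. Hedging on Several Time Scales

Choose $\lambda\in[1,\Lambda_*]$, and set

$$J=\lfloor\log_2\lambda\rfloor,\qquad \kappa_{-1}=\lceil1/r_0\rceil,\qquad \kappa_j=2^j\lceil N^{1/3}\lambda^{-2/3}\rceil\quad(0\le j\le J).$$

Starting from block 1, form consecutive disjoint windows numbered $-1,0,\dots,J$, where window $j$ contains $\kappa_j$ blocks. We have

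$$1/r_0\le\kappa_{-1}\le\kappa_0\le\cdots\le\kappa_J\le2(dN)^{1/4}\le2\min(d,N^{1/2}).\tag{1}$$

Window $j$ uses only blocks $k\le2\kappa_j$, so every window is more recent than the pilot's data.

The vector $y_k=V^\top\bar Y_k$ holds the returns on the principal component portfolios. Regress $\bar Y_k$ on $y_k$ within window $j$:

$$S_j=\kappa_j^{-1}\sum_ky_ky_k^\top,\qquad \hat G_j=\kappa_j^{-1}\sum_k\bar Y_ky_k^\top S_j^{-1},\qquad \hat H_j=\mathbb I-\hat G_jV^\top .$$

We set $\hat G_j=0$ unless $S_j\succeq\mathbb I/(4K)$. The map $w\mapsto\hat H_j^\top w$ hedges a portfolio using the betas from window $j$.

The symmetric estimator takes $\lambda=\Lambda_*$ and is

$$\hat\Omega_{\rm sym}=\tfrac12\big(\hat H_{-1}^\top\Pi\hat H_0+\hat H_0^\top\Pi\hat H_{-1}\big).\tag{2}$$

The positive semidefinite estimator is

$$\hat\Omega_\lambda=\hat H_J^\top\Pi\hat H_J+\sum_{j=1}^J\tau_j^{-1}(U_j-\tau_jV)(U_j-\tau_jV)^\top,\tag{3}$$

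where

$$U_j=\hat H_{-1}^\top\Pi(\hat G_{j-1}-\hat G_j),\qquad \tau_j=\tau+2^{j/2}\|U_j\|^2/\lambda,\qquad \tau=\Lambda_*J^{-1/4}.$$

When $J=0$, the sum in (3) is empty.

The design can be read as follows. A hedge based on $\kappa$ blocks costs $d\kappa/N$ through staleness and $1/\kappa$ through variance. Using the same hedge on both sides of $\Pi$ secures positivity, but adds a dispersion cost of $d/\kappa^2$. Estimator (2) avoids this cost by using two different hedges. Estimator (3) starts with a slow hedge, and its cross terms move that hedge toward a fast one, one scale at a time. Completing each square restores positivity and creates the large eigenvalues.

### 3.3. Convergence Rates

**Theorem 1 (Upper bounds).** Suppose that Assumptions 1 and 2 hold, $n^{1/6}\le d\le n^{1/2}$, and $1\le\lambda\le\Lambda_*$. Put $\bar r=d(\lambda N)^{-2/3}+J^{3/2}r_0$. Then:

(a) $\mathcal R(\hat\Omega_{\rm sym})\lesssim r_0$.

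(b) $\mathcal R(\hat\Omega_\lambda)\lesssim\bar r$, and $\sup_{\mathcal P}P\big(\|\hat\Omega_\lambda\|>(K+4)\lambda\big)\lesssim\bar r$.

(c) Both $\hat\Omega=\hat\Omega_{\rm sym}$ and $\hat\Omega=\hat\Omega_1$ satisfy $\sup_{\mathcal P}E[\|\hat\Omega-\Omega\|^2\wedge1]\lesssim r_0$.

*Proof.* See Appendix B. □

## 4. Lower Bounds

**Theorem 2 (Lower bounds).** Let $d\ge n^{1/6}$. For any sampling times allowed by Assumption 2, and any estimator $\hat\Omega$:

(a) $\mathcal R(\hat\Omega)\gtrsim1\wedge r_0$.

(b) If $0\preceq\hat\Omega\preceq\Lambda\mathbb I$ with $\Lambda\ge1$, then $\mathcal R(\hat\Omega)\gtrsim1\wedge d(\Lambda N)^{-2/3}$.

(c) If $\hat\Omega\succeq0$, then $\mathcal R(\hat\Omega)\gtrsim1\wedge r_0\log^{3/2}(3d/n^{1/6})$.

*Proof.* See Appendices C and D. □

The models behind these bounds have $s_t=\mathbb I$ and Gaussian noise, and the bounds hold even if the factor path is revealed. Shortly before time one, a loading vector equal to $\mathbf 1$ starts to move along an unknown direction $\theta\in\{-1,1\}^d$.

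For (b), suppose that a positive semidefinite matrix of small norm serves the two forecasts $\mathbf 1/\sqrt d$ and $\theta/\sqrt d$. We show that $\hat\Omega\mathbf 1$ must then be more closely aligned with $\theta$ than the data allow. For (c), the loadings move on logarithmically many time scales, with hidden signs. Each scale constrains the estimator, and the Cauchy–Schwarz inequality for its quadratic form combines the constraints.

## 5. The Minimax Rate and Its Consequences

### 5.1. Main Result

**Theorem 3 (Minimax regret).** Under Assumptions 1 and 2, uniformly in $d\ge n^{1/6}$ and $K+4\le\Lambda\le\infty$,

$$\mathcal R_+(\Lambda)\asymp1\wedge\Big\{\frac{d}{\Lambda^{2/3}n^{1/3}}+\frac{d^{1/2}}{n^{1/4}}\log^{3/2}\frac{3d}{n^{1/6}}\Big\},\qquad \mathcal R_{\rm sym}\asymp1\wedge\frac{d^{1/2}}{n^{1/4}}.$$

*Proof.* Theorem 2 gives the lower bounds. The upper bounds are trivial when $d>N$. Otherwise, use (2) for $\mathcal R_{\rm sym}$. For $\mathcal R_+(\Lambda)$, use (3) with $\lambda=\min\{\Lambda/(K+4),\Lambda_*\}$, and replace it by zero when its norm exceeds $\Lambda$. By Theorem 1(b), the regret is $O(\bar r)$. Finally, $d(\Lambda_*N)^{-2/3}=r_0$ and $J\lesssim\log(3d/n^{1/6})$. □

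**Corollary 1 (Three thresholds).** Under Assumptions 1 and 2, let $n\to\infty$ with $d\ge n^{1/6}$. Estimators with $\mathcal R(\hat\Omega)\to0$ and the properties in a given row of Table 1 exist if and only if the condition in that row holds.

*Proof.* The second and third rows follow from Theorem 3 and Theorem 1(a),(c). Sufficiency in the first row follows from Theorem 1 with $\lambda=1$.

For necessity in the first row, replace the estimator by zero when its norm exceeds $K+4$. By spectral consistency, this adds $o(1)$ to the regret. Hence $\mathcal R_+(K+4)\to0$, which requires $d=o(n^{1/3})$. □

The same replacement covers estimators that are positive semidefinite only with probability tending uniformly to one. It also quantifies the spurious eigenvalues. If $d/n^{1/3}\to\infty$ and a positive semidefinite estimator has vanishing regret, then for every fixed $M>0$,

$$\liminf_{n\to\infty}\ \sup_{\mathcal P}P\big(\|\hat\Omega\|>M d^{3/2}n^{-1/2}\big)>0,$$

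although $\|\Omega\|\le K$ throughout $\mathcal P$.

### 5.2. Scope of the Results

Our conditions on sparsity, noise, and sampling are more restrictive than those of CMZ, and we take $q$ as known. This limits the upper bounds. The lower bounds pass to every larger class.

On the other hand, we bound only the size of the volatility of the loadings, and not how fast it changes. The least favorable models satisfy the qualitative Assumption 1 of CMZ, but their volatility of loadings changes more rapidly as $n$ grows. We make no lower bound claim for classes that control this change uniformly. The results concern a single time point and determine rates rather than constants. We do not treat $d<n^{1/6}$.

## Appendix A. Proof of Lemma 1

Write $\xi=O_*(u)$ if $(E\|\xi\|^p)^{1/p}\le C_pu$ for every $p\ge1$, where $C_p$ depends only on $p,q,K$. Such bounds add and multiply, by the inequalities of Minkowski and Hölder. By the Burkholder–Davis–Gundy inequality:

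- an average of $\kappa$ martingale differences, each $O_*(1)$, is $O_*(\kappa^{-1/2})$;
- entries of $B_t$ and $s_t$ have increments $O_*(h^{1/2})$ over intervals of length $h$.

The *past* of a block or window is generated by the filtration at its left endpoint and the noise at earlier times.

**Decomposition of the returns.** We have $\bar Y^{(i)}_k=\int\psi_{k,i}\,dX^{(i)}+\bar\epsilon^{(i)}_k$. Here $\psi_{k,i}$ is a step function supported on block $k$, with $|\psi_{k,i}-\psi_k|\le CN^{-1/2}$. By summation by parts, $\bar\epsilon_k^{(i)}$ is a combination of $O(N)$ noise variables from that block, with coefficients $O(N^{-1/2})$. Consequently,

$$\bar Y_k=Bf_k+z_k+\rho_k,\qquad f_k=\int\psi_k\,dF,\qquad z_k=\int\psi_k\,dZ+\bar\epsilon_k,\qquad \rho_k^{(i)}=O_*\big((k/N)^{1/2}\big).\tag{A.1}$$

Indeed, $\rho_k^{(i)}$ is the sum of $\int(\psi_{k,i}-\psi_k)\,dX^{(i)}$ and the $i$th coordinate of

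$$\int\psi_k\mu_t\,dt+\int\psi_k(B_t-B_{1-k/N})\,dF_t+(B_{1-k/N}-B)f_k .$$

Given the past of block $k$, each of the following has mean zero:

$$f_kf_k^\top-\mathbb I,\qquad z_kf_k^\top,\qquad z_kz_k^\top-\int\psi_k^2s_t\,dt-{\rm cov}(\bar\epsilon_k).\tag{A.2}$$

Also $e^\top z_k=O_*(1)$ for any unit vector $e$ determined by that past. This uses $\|s_t\|\le K$ and the independence and sub-Gaussianity of the noise.

**Entrywise error.** By (A.1) and (A.2), the average of $\bar Y_k\bar Y_k^\top-{\rm cov}(\bar\epsilon_k)$ over the pilot blocks is $c+O_*(N^{-1/4})$ in each entry. The corresponding average for $\tilde Y_k$ is $c/4+O_*(N^{-1/4})$.

The two noise covariances are diagonal. Since $|\psi'|=|\tilde\psi'|$, the noise coefficients agree in modulus, except for a bounded number near the kinks and endpoints. The two covariances therefore differ by $O(1/N)$, and each entry of $\hat c-c$ is $O_*(N^{-1/4})$.

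Put $\omega=N^{-1/6}$, so that $d^{-1/2}\le\omega\le r_0^{1/2}$. Since $d\le N$, a union bound with a sufficiently high moment gives $\|\hat c-c\|_{\max}\le\omega$ with probability at least $1-C/N$. We work on this event.

**Thresholding and inversion.** The matrix $\hat c-BB^\top$ has norm $O(d\omega)$ and rows of length $O(d^{1/2}\omega)$. Put $T=V^\top B$, so that $\|T\|\le C$. Then $V^\top\hat cV=TT^\top+O(\omega)$, and the rows of $\hat cV-BT^\top$ are $O(\omega)$. Weyl's inequality gives $V^\top\hat cV\succeq(K^{-1}-C\omega)\mathbb I$. Hence $TT^\top\succeq\mathbb I/(2K)$.

Now $\hat c_q=\hat B\hat B^\top$ with $\hat B=\hat cV(V^\top\hat cV)^{-1/2}$. For the orthogonal matrix $O_1=T^\top(TT^\top)^{-1/2}$, the rows of $\hat B-BO_1$ are $O(\omega)$. Thus $\|\hat c-\hat c_q-s\|_{\max}\le C_0\omega$ for a suitable $C_0$. Thresholding recovers every zero of $s$, and row sparsity gives $\|\hat s-s\|\lesssim\omega$. In particular, $\Pi=(\hat c_q+\hat s)^{-1}$.

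With $\bar B=d^{-1/2}BO_1$, Woodbury's formula reads

$$\Omega=s^{-1}-s^{-1}\bar B\big(d^{-1}\mathbb I+\bar B^\top s^{-1}\bar B\big)^{-1}\bar B^\top s^{-1}.$$

All factors are bounded, and the inverted matrices have eigenvalues bounded away from zero. Replacing $(s,\bar B)$ by $(\hat s,d^{-1/2}\hat B)$ therefore changes the expression by $O(\omega)$. □

## Appendix B. Proof of Theorem 1

### B.1. The Regression Errors

Put $\sigma_j=\kappa_j^{-1/2}$, $\delta_j=(d\kappa_j/N)^{1/2}$, and $r=d(\lambda N)^{-2/3}\ge r_0$. The definitions and (1) give

$$\sigma_j\delta_j=r_0,\qquad d^{-1/2}(1+\delta_j)\lesssim\sigma_j\le r_0^{1/2}\le\delta_j,\tag{B.1}$$

$$\delta_{-1}^2\asymp r_0,\qquad \delta_0^2\asymp d\sigma_J^4\asymp r,\qquad \Big(\sum_j\delta_j\Big)^2\lesssim d^{1/2}r_0 .\tag{B.2}$$

The matrices $V$ and $\Pi$ belong to the past of every window, and $\|\Pi\|\le2K$. For $k$ in window $j$, (A.1) and (B.1) yield $y_k=Tf_k+O_*(\sigma_j)$. Hence $S_j=TT^\top+O_*(\sigma_j)$.

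Let $\mathcal E$ be the event that the conclusions of Lemma 1 hold and $S_j\succeq\mathbb I/(4K)$ for all $j$. By Chebyshev's inequality,

$$P(\mathcal E^c)\lesssim r_0+\sum_j\sigma_j^2\lesssim r_0 .$$

It therefore suffices to bound the errors on $\mathcal E$. On this event, define

$$G=BT^{-1},\qquad H=\mathbb I-GV^\top,\qquad D_j=\hat G_j-G .$$

Then $\|G\|\lesssim d^{1/2}$, $\|H\|\lesssim1$, and

$$V^\top G=V^\top\hat G_j=\mathbb I,\qquad HB=0,\qquad \hat H_j=H-D_jV^\top,\qquad \hat H_jG=-D_j .\tag{B.3}$$

From now on, unless stated otherwise, $O_*$ bounds refer to variables multiplied by the indicator of $\mathcal E$. Fix a deterministic unit vector $a$.

**Lemma 2.** For distinct $j,l\in\{-1,\dots,J\}$:

(i) $D_j=O_*(d^{1/2}\sigma_j)$.

(ii) If a vector $\xi=O_*(u)$ is determined by the past of window $j$, then $D_j^\top\xi=O_*(\delta_ju)$.

(iii) $D_j^\top D_l$ and $D_j^\top\Pi D_l$ are $O_*(d^{1/2}r_0)$.

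(iv) $D_j^\top\Pi\hat H_la=O_*(\delta_j)$.

*Proof.* Let $M_j=\kappa_j^{-1}\sum_k(z_k+\rho_k)y_k^\top$, with the sum taken over window $j$. For a unit vector $e$ determined by the past of the window,

$$e^\top M_j=\Big(\kappa_j^{-1}\sum_k(e^\top z_k)f_k^\top\Big)T^\top+\kappa_j^{-1}\sum_k(e^\top z_k)(y_k-Tf_k)^\top+\kappa_j^{-1}\sum_k(e^\top\rho_k)y_k^\top .$$

We bound these terms without restricting to $\mathcal E$. The first is $O_*(\sigma_j)$ by (A.2), and the second is $O_*(\sigma_j)$ term by term. The third is $O_*(\delta_j)$ in general, and $O_*(d^{-1/2}\delta_j)$ when $e$ is a coordinate vector. Thus

$$M_j=O_*(d^{1/2}\sigma_j),\qquad e^\top M_j=O_*(\delta_j),\qquad V^\top M_j=O_*(d^{-1/2}\delta_j).$$

On $\mathcal E$, (B.3) gives $D_j=H\hat G_j=(M_j-GV^\top M_j)S_j^{-1}$. This proves (i), and taking $e=\xi/|\xi|$ proves (ii). It also follows that $\hat H_j=O_*(1)$.

For (iii), we may assume $j<l$, so that window $l$ is earlier in time. Let $B^-$ be the loading matrix at the start of window $j$. Then $B-B^-=O_*(\delta_j)$, and

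$$D_lT=-\hat H_lB^--\hat H_l(B-B^-).$$

The matrix $\hat H_lB^-$ belongs to the past of window $j$. By the last display, (i), and (B.1), it is $O_*(d^{1/2}\sigma_j)$. Apply (ii) to its columns, or to those of $\Pi\hat H_lB^-$, and apply (i) to the remaining term. Both contributions are $O_*(d^{1/2}\sigma_j\delta_j)$, which proves (iii).

The same splitting of $B$ gives $D_j^\top\Pi B=O_*(d^{1/2}\delta_j)$. Part (iv) now follows from (ii), (iii), the identity $\hat H_la=a-(BT^{-1}+D_l)V^\top a$, and the bound $|V^\top a|\le d^{-1/2}$. □

### B.2. Parts (a) and (c)

Since $\Omega B=s^{-1}B(\mathbb I+B^\top s^{-1}B)^{-1}$, we have $\|\Omega B\|\lesssim d^{-1/2}$. Hence $H^\top\Omega H-\Omega=O(1/d)$. Lemmas 1 and 2(i) then give, for all $j$ and $l$,

$$\hat H_j^\top\Pi\hat H_l-\Omega=O_*(r_0^{1/2}).\tag{B.4}$$

This proves (c). Next, $c=s+GTT^\top G^\top$ implies that on $\mathcal E$, for any matrix $A$,

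$$L(A,a)^{1/2}\lesssim|(A-\Omega)a|+|G^\top Aa|+d^{-1/2}.\tag{B.5}$$

By (B.3) and Lemma 2(iv), with $\lambda=\Lambda_*$,

$$-2G^\top\hat\Omega_{\rm sym}a=D_{-1}^\top\Pi\hat H_0a+D_0^\top\Pi\hat H_{-1}a=O_*(r_0^{1/2}).$$

Together with (B.4) and (B.5), this proves (a).

### B.3. Part (b)

We may assume $\bar r\le1$. Expanding (3) gives $\hat\Omega_\lambda=A_0+\Theta$, where

$$A_0=\hat H_J^\top\Pi\hat H_J-VU^\top-UV^\top+\bar\tau VV^\top,\qquad \Theta=\sum_{j=1}^J\tau_j^{-1}U_jU_j^\top,$$

with $U=\sum_jU_j=\hat H_{-1}^\top\Pi(D_0-D_J)$ and $\bar\tau=\sum_j\tau_j$.

**The norm.** The definition of $\tau_j$ gives $\|\Theta\|\le\lambda\sum_{j\ge1}2^{-j/2}\le3\lambda$. By Lemma 2(i),

$$\|U_j\|^2/\lambda=O_*\big(d/(\lambda\kappa_j)\big)=O_*\big(2^{-j}(dr)^{1/2}\big).$$

Therefore $\bar\tau=O_*((d\bar r)^{1/2})$. Also $VU^\top=O_*(\sigma_0)$, so (B.4) gives

$$A_0-\Omega=O_*(\bar r^{1/2}).\tag{B.6}$$

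Since $K+1+3\lambda\le(K+4)\lambda$, Chebyshev's inequality proves the probability bound in (b).

**The factor exposure of $A_0a$.** Using (B.3) and $\hat H_{-1}-\hat H_J=(D_J-D_{-1})V^\top$, we obtain

$$G^\top A_0a=-D_0^\top\Pi\hat H_{-1}a+\Big[D_J^\top\Pi(D_J-D_{-1})+D_{-1}^\top\Pi(D_0-D_J)+\bar\tau\mathbb I\Big]V^\top a .$$

By Lemma 2, the first term is $O_*(\delta_0)$, and the bracket is $O_*(d\sigma_J^2+d^{1/2}r_0+(d\bar r)^{1/2})$. Hence (B.2) gives

$$G^\top A_0a=O_*(\bar r^{1/2}).\tag{B.7}$$

**The contribution of $\Theta$.** Suppose $J\ge1$, since otherwise $\Theta=0$. By Lemma 2(iv),

$$\alpha_j:=U_j^\top a/\tau_j=O_*(\delta_j/\tau),\qquad 1\le j\le J.$$

Put $\alpha_0=\alpha_{J+1}=0$ and $\gamma_j=\alpha_{j+1}-\alpha_j=O_*(\delta_j/\tau)$. Summation by parts gives $\Theta a=\hat H_{-1}^\top\Pi\sum_{j=0}^JD_j\gamma_j$.

Expand the squared length of the last sum. Use Lemma 2(i) for the diagonal terms and Lemma 2(iii) for the others. By (B.1) and (B.2),

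$$|\Theta a|^2=O_*\Big(\tau^{-2}\Big[Jdr_0^2+d^{1/2}r_0\Big(\sum_j\delta_j\Big)^2\Big]\Big)=O_*(J^{3/2}r_0).\tag{B.8}$$

Finally, $\hat G_{j-1}-\hat G_j$ belongs to the past of window $-1$. Lemma 2(ii) therefore gives

$$G^\top U_j=-D_{-1}^\top\Pi(\hat G_{j-1}-\hat G_j)=O_*(r_0^{1/2}d^{1/2}\sigma_j).$$

It follows that

$$G^\top\Theta a=\sum_jG^\top U_j\alpha_j=O_*(Jd^{1/2}r_0^{3/2}/\tau)=O_*(J^{5/4}r_0)=O_*(\bar r^{1/2}).\tag{B.9}$$

Substituting (B.6)–(B.9) into (B.5) completes the proof. □

## Appendix C. Proof of Theorem 2(a) and (b)

### C.1. The Least Favorable Models

It suffices to treat $q=1$ and $d\ge n^{1/6}/2$, allowing the estimator an independent randomization. To see this when $q>1$, use $\lceil d/2\rceil$ assets for the construction below. Divide the others into $q-1$ nearly equal groups, each with unit loadings on its own independent factor, and take $s_t=\mathbb I$. Then $c$ is block diagonal. Passing to the principal submatrix of $\hat\Omega$ for the first block preserves positivity and the norm bound. It cannot increase the loss for forecasts supported on that block.

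Fix a smooth nonzero function $\chi:\mathbb R\to[0,1]$ supported in $(1/2,1)$. In Appendices C and D, $J$ denotes the number of scales in the construction. Take $h_j=2^{j-1}h_1$ for $1\le j\le J$, with $h_J\le1/64$. For a Brownian motion $W$, let

$$d\phi_j(t)=\chi\big((1-t)/h_j\big)\big(1-\phi_j(t)^2/h_j\big)\,dW_t,\qquad \phi_j(0)=0 .$$

These martingales move on disjoint intervals. They satisfy $|\phi_j|\le h_j^{1/2}$, because $\pm h_j^{1/2}$ are constant solutions of the equation.

Put $b_j=\phi_j(1)$. By Brownian scaling, $b_j/h_j^{1/2}$ has a fixed law, which is not concentrated at zero. There is thus an absolute constant $p_0>0$ with

$$P(|b_j|\ge p_0h_j^{1/2})\ge p_0 .$$

For $\theta\in\{-1,1\}^d$ and $\varsigma\in\{-1,1\}^J$, set

$$B_t=\mathbf 1+\theta\sum_j\varsigma_j\phi_j(t),\qquad X_0=0,\qquad\mu_t=0 .$$

Let $F$, $W$, and $Z$ be independent standard Brownian motions, and let the noise be standard normal. These models belong to $\mathcal P$, since $\sum_j|\phi_j|\le4h_J^{1/2}\le1/2$.

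Write $b=\sum_j\varsigma_jb_j$ and $\beta=\mathbf 1+b\theta$. Then $|\beta|\ge d^{1/2}/2$, and

$$\Omega=\mathbb I-\frac{\beta\beta^\top}{1+|\beta|^2},\qquad \Omega\beta=\frac{\beta}{1+|\beta|^2},\qquad L(A,a)=|(A-\Omega)a|^2+\big(\beta^\top(A-\Omega)a\big)^2 .\tag{C.1}$$

We give the statistician the enlarged data $\mathcal D$, consisting of $Y$, $F$, $W$, and the randomization. Put $g_j(t)=\int_0^t\phi_j\,dF$. Given $(F,W)$, the vectors $(Y^{(i)}_l-F_{t_{i,l}})_l$ are independent across $i$ and Gaussian. Their covariances are $\Sigma_i=(t_{i,l}\wedge t_{i,l'})_{l,l'}+\mathbb I$. After multiplication by $\Sigma_i^{-1/2}$, they become

$$\xi_i\sim\mathcal N\Big(\theta_i\sum_j\varsigma_jv_{ij},\ \mathbb I\Big),\qquad v_{ij}=\Sigma_i^{-1/2}\big(g_j(t_{i,l})\big)_l .$$

Let $\zeta_{ij}=v_{ij}^\top\xi_i$ and $\zeta_j=(\zeta_{ij})_{i\le d}$. If $\theta$ is uniformly distributed, its coordinates are independent given $(\mathcal D,\varsigma)$, with

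$$E(\theta_i\mid\mathcal D,\varsigma)=\tanh\Big(\sum_j\varsigma_j\zeta_{ij}\Big).\tag{C.2}$$

**Lemma 3 (Information in a short window).** We have $v_{ij}=O_*(N^{1/2}h_j)$.

*Proof.* Drop the indices $i$ and $j$. Let $\bar g(t)=N\int_{t-1/N}^tg(u)\,du$, with $g=0$ at negative times. For any vector $(u_l)$,

$$\sum_lu_lg(t_l)=\int_0^1\bar g'(t)\sum_lu_l1\{t\le t_l\}\,dt+\sum_lu_l(g-\bar g)(t_l).$$

The Cauchy–Schwarz inequality therefore gives

$$|v|^2=\sup_{u\ne0}\frac{(\sum_lu_lg(t_l))^2}{u^\top\Sigma u}\le\int_0^1\bar g'(t)^2dt+\sum_l(g-\bar g)(t_l)^2 .$$

Both $g$ and $\bar g$ vanish before time $1-h$. Also $E[(g(t)-g(u))^2\mid W]\le h\min(|t-u|,h)$. At most $Knh+1$ observation times lie in $[1-h,1]$, so

$$E(|v|^2\mid W)\le Nh^2+(Knh+1)\,h\min(1/N,h)\lesssim Nh^2 .$$

Given $W$, the vector $v$ is centered Gaussian, which gives the higher moments. □

### C.2. Part (a)

Take $J=1$ and $h_1=\alpha(dN)^{-1/2}$, for a small constant $\alpha$. Fix $\theta$ with $|\mathbf 1^\top\theta|\le1$, and put $a=\theta/\sqrt d$. Let $P_\pm$ be the laws of $\mathcal D$ for $\varsigma_1=\pm1$. Their Kullback–Leibler divergence is $2\sum_iE|v_{i1}|^2\lesssim\alpha^2$. Choose $\alpha$ so that their total variation distance is at most $p_0/2$.

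Suppose that a portfolio $w$ has loss at most $R\le1/16$ for both $\beta_\pm=\mathbf 1\pm b_1\theta$. Since $a^\top\Omega_\pm a=1-o(1)$, we have $a^\top w\ge1/2$. By (C.1),

$$|b_1|d^{1/2}\le|(\beta_+-\beta_-)^\top w|\le2R^{1/2}+8d^{-3/2}(1+|b_1|d).$$

On the event $|b_1|\ge p_0h_1^{1/2}$, the left side is at least $p_0(\alpha r_0)^{1/2}$. The last term on the right is negligible relative to the left side, because $r_0\gtrsim1/d$.

Take $R=\min(1/16,\ p_0^2\alpha r_0/9)$. On the event just described, no portfolio has loss at most $R$ under both signs. The two probabilities of a loss above $R$ therefore sum to at least $p_0-p_0/2$. Hence $\mathcal R(\hat\Omega)\ge p_0R/4$. □

### C.3. Consequences of Small Regret

The following reduction serves both (b) and (c). Write $A=\hat\Omega$. For a small constant $\pi>0$, to be fixed later, put

$$R=\mathcal R(A)/\pi,\qquad x=(dR)^{1/2}.$$

If $R>1/400$, there is nothing to prove. Otherwise, for small $\pi$, part (a) gives

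$$r_0\le R\le1/400,\qquad x\ge2,\qquad x^{-2}\le C\pi,$$

where $C$ does not depend on $\pi$.

**Lemma 4.** Let $A$ be symmetric, let $\theta$ be uniform, and suppose that $16h_J\le R$. For each $\varsigma$, with probability at least $1-C\pi$,

$$|(A-\mathbb I)\theta|\le5x,\qquad|\theta^\top A\beta|\le2x,\qquad\beta^\top A\beta\le3x .\tag{C.3}$$

*Proof.* By Markov's inequality, outside an event of probability at most $2\pi+x^{-2}$,

$$L(A,\mathbf 1/\sqrt d)\le R,\qquad L(A,\theta/\sqrt d)\le R,\qquad|\mathbf 1^\top\theta|\le x\sqrt d .$$

By (C.1), both $|\beta^\top A\mathbf 1|$ and $|\beta^\top A\theta|$ are then at most $x+2\le2x$. This gives the last two inequalities in (C.3). For the first, note that $|(A-\Omega)\theta|\le x$. Since $b^2\le R$, we also have $|(\Omega-\mathbb I)\theta|\le|\beta^\top\theta|/|\beta|\le4x$. □

### C.4. Part (b)

Take $J=1$, $\varsigma_1=1$, $h_1=64R/(p_0^2d)$, and $\theta$ uniform. For small $\pi$, with probability at least $p_0/2$, (C.3) holds and $|b|\ge p_0h_1^{1/2}=8x/d$.

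On this event, $\theta^\top A\theta\ge d/2$ and $|A\theta|\le2\sqrt d$. Positivity gives $|A\beta|^2\le\Lambda\beta^\top A\beta\le3\Lambda x$. Since $\mathbf 1=\beta-b\theta$, we obtain

$$|\theta^\top A\mathbf 1|\ge|b|d/2-2x\ge2x,\qquad |A\mathbf 1|\le(3\Lambda x)^{1/2}+2(dh_1)^{1/2}\lesssim(\Lambda x)^{1/2}.$$

Let $e=A\mathbf 1/|A\mathbf 1|$, with $e=0$ if $A\mathbf 1=0$. We have shown that $E(\theta^\top e)^2\gtrsim x/\Lambda$.

On the other hand, $e$ is a function of $\mathcal D$. Moreover,

$$E\tanh^2\zeta_{i1}\le E\min\big(1,|v_{i1}|^2+|v_{i1}|^4\big)\le2E|v_{i1}|^2 .$$

By conditional independence, (C.2), and Lemma 3,

$$E(\theta^\top e)^2\le1+\sum_iE\tanh^2\zeta_{i1}\lesssim1+dNh_1^2\lesssim NR^2/d,$$

where the last step uses $R\ge r_0$. Thus $(dR)^{1/2}/\Lambda\lesssim NR^2/d$, which is to say $R\gtrsim d(\Lambda N)^{-2/3}$. □

## Appendix D. Proof of Theorem 2(c)

We keep the reduction of Section C.3. Since $R\ge r_0$, we may assume that $\Lambda_*$ exceeds any given constant. We may also assume that $R\le r_0\Lambda_*^{1/20}$, for otherwise the claim is immediate. Set

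$$J=\lfloor(\log_2\Lambda_*)/20\rfloor,\qquad h_j=2^jR/d,\qquad \iota=Nh_J^2 .$$

We must show that $R\gtrsim J^{3/2}r_0$. Note that $d\iota=4^J(R/r_0)^2\le\Lambda_*^{1/5}$ and $\Lambda_*\le\min(x,d)$. Hence

$$d\iota\le\min(d^{1/5},x^2),\qquad h_J\le d^{-19/20},\qquad16h_J\le R,\qquad dh_J\le x .\tag{D.1}$$

Give $\theta$ and $\varsigma$ independent uniform priors, and let $\mathbb P$ be the joint law of $(\mathcal D,\varsigma,\theta)$.

**Step 1: A simpler joint law.** Let $Q$ be the law of $\mathcal D$ when $\theta$ is replaced by zero. Put

$$\bar\zeta_i=\sum_j|\zeta_{ij}|,\qquad\mathcal B=\{\max_i\bar\zeta_i\le1/2\},\qquad m=\sum_j\varsigma_j\zeta_j .$$

Define a law $\mathbb Q$ as follows. Draw $\mathcal D$ from $Q$, and draw $\varsigma$ uniformly and independently. Then draw independent signs $\theta_i$, with means $m_i$ on $\mathcal B$ and zero means otherwise. We claim that the total variation distance between $\mathbb P$ and $\mathbb Q$ tends to zero.

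Given $(F,W,\varsigma)$, the chi-square divergence of the law of $(\xi_i)$ under $\mathbb P$ from its law under $Q$ is

$$\prod_i\cosh\Big(\Big|\sum_j\varsigma_jv_{ij}\Big|^2\Big)-1\le\exp\Big(\frac12\sum_i\Big|\sum_j\varsigma_jv_{ij}\Big|^4\Big)-1 .$$

By Lemma 3, the exponent has mean $O(d\iota^2)=o(1)$. The two laws of $(\mathcal D,\varsigma)$ are therefore at distance $o(1)$.

Under $Q$, we have $\bar\zeta_i=O_*(\iota^{1/2})$, and so $Q(\mathcal B^c)\lesssim d\iota^2$. On $\mathcal B$, (C.2) shows that the conditional laws of $\theta$ are at distance at most

$$\sum_i|\tanh m_i-m_i|\le\sum_i\bar\zeta_i^3 .$$

This has $Q$-mean $O(d\iota^{3/2})=O(d^{-1/5})$, which proves the claim.

**Step 2: From probabilities to coefficients.** Fix $\mathcal D\in\mathcal B$, work under the conditional law $\mathbb Q(\cdot\mid\mathcal D)$, and put $\eta=\theta-m$. For fixed vectors $u_j$ and $u_i'$ in any Euclidean space, let

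$$\Xi=\sum_j\varsigma_ju_j+\sum_i\eta_iu_i',\qquad S^2=\sum_j|u_j|^2+\sum_i|u_i'|^2 .$$

Given $\varsigma$, the $\eta_i$ are independent, centered, and bounded by 2, with variances at least $3/4$. Hence $E|\Xi|^2\ge3S^2/4$. Expanding the fourth moments of the two sums gives $E|\Xi|^4\le CS^4$, with an absolute constant.

By the Paley–Zygmund inequality, $|\Xi|\ge S/2$ with probability at least an absolute constant $p_1>0$. Consequently, for any $t>0$,

$$\mathbb Q(|\Xi|\le t\mid\mathcal D)>1-p_1\quad\Longrightarrow\quad S\le2t .\tag{D.2}$$

**Step 3: Choice of a data point.** Call $j$ *good* if

$$|b_j|\ge p_0h_j^{1/2}\quad\text{and}\quad|\zeta_j|\le C_1(dN)^{1/2}h_j .$$

By Lemma 3, $E_Q|\zeta_j|^2\lesssim dNh_j^2$. For a large $C_1$, each $j$ is therefore good with $Q$-probability at least $p_0/2$. It follows that, with $Q$-probability at least $p_0/4$, there are at least $p_0J/4$ good indices.

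Choose $\pi$ sufficiently small. By Lemma 4, Step 1, and Markov's inequality, each of the following fails with $Q$-probability at most $p_0/16$:

- $\mathcal D\in\mathcal B$;
- $\sum_j|\zeta_j|\le C(d\iota)^{1/2}$;
- the inequalities (C.3) hold with $\mathbb Q(\cdot\mid\mathcal D)$-probability at least $1-p_1/2$.

Fix a data point with these three properties and at least $p_0J/4$ good indices. From here on, $A$, $b_j$, and $\zeta_j$ are deterministic.

**Step 4: Constraints at every scale.** Put $\Delta=A-\mathbb I$. Apply (D.2) to $\Delta\theta=\sum_j\varsigma_j\Delta\zeta_j+\Delta\eta$. This gives

$$\sum_j|\Delta\zeta_j|^2+\|\Delta\|_F^2\le100x^2 .\tag{D.3}$$

In particular, ${\rm tr}\,A\ge d-10x\sqrt d\ge d/2$.

Let $\Delta^\circ$ be the off-diagonal part of $\Delta$. Since $\theta_i^2=1$,

$$\theta^\top A\beta=\theta^\top A\mathbf 1+b\,{\rm tr}\,A+b\,\theta^\top\Delta^\circ\theta .$$

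On expanding $\theta=m+\eta$ and using $|m|^2\lesssim d\iota$, we find that the last term has conditional $L^2$ norm at most

$$Ch_J^{1/2}\|\Delta\|_F(1+d\iota).$$

By (D.1) and (D.3), this is $o(x)$. Hence, with conditional probability greater than $1-p_1$, the variable

$$\theta^\top A\mathbf 1+b\,{\rm tr}\,A=\sum_j\varsigma_j\big(\zeta_j^\top A\mathbf 1+b_j\,{\rm tr}\,A\big)+\eta^\top A\mathbf 1$$

has modulus at most $3x$. A second application of (D.2) yields

$$\big|\zeta_j^\top A\mathbf 1+b_j\,{\rm tr}\,A\big|\le6x\qquad\text{for every }j.\tag{D.4}$$

**Step 5: Positivity.** Define

$$y=\sum_{j\ \rm good}{\rm sign}(b_j)\,h_j^{-1/2}\zeta_j .$$

Since $xh_j^{-1/2}=2^{-j/2}d$, (D.4) implies that, for large $J$,

$$-y^\top A\mathbf 1\ge\frac{p_0^2Jd}{8}-6d\sum_{j\ge1}2^{-j/2}\gtrsim Jd .\tag{D.5}$$

For every $j$, summing a geometric series gives

$$\sum_{l\le j,\ l\ \rm good}h_l^{-1/2}|\zeta_l|\lesssim(dNh_j)^{1/2}.$$

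Thus $|y|^2\lesssim dNh_J=(dN)^{1/2}(d\iota)^{1/2}\le(dN)^{1/2}x$. In each term of $y^\top\Delta y$, use symmetry to let $\Delta$ act on the vector with the larger index. By (D.3),

$$y^\top Ay\lesssim|y|^2+(dN)^{1/2}\sum_j|\Delta\zeta_j|\lesssim(dNJ)^{1/2}x .\tag{D.6}$$

Now take any $(\varsigma,\theta)$ for which (C.3) holds. Positivity and (D.1) give

$$\mathbf 1^\top A\mathbf 1\le2\beta^\top A\beta+2b^2\theta^\top A\theta\lesssim x+dh_J\lesssim x .\tag{D.7}$$

Finally, $A\succeq0$ implies $(y^\top A\mathbf 1)^2\le(y^\top Ay)(\mathbf 1^\top A\mathbf 1)$. Substituting (D.5)–(D.7), we obtain

$$J^2d^2\lesssim(dNJ)^{1/2}x^2=(dNJ)^{1/2}dR .$$

Hence $R\gtrsim J^{3/2}(d/N)^{1/2}$, as required. □
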